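\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{mthm}{Theorem}
\renewcommand{\themthm}{\Roman{mthm}}
\newtheorem*{cor*}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{\bf Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\U}{\boldsymbol\Upsilon}
\newcommand{\cyl}{\mathcal{FC}^\infty_b(\mathcal D)}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\sine}{\mathsf{sine}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title[The Largest Relaxation Exponent on the Line]{The Infinite Dyson Brownian Motion with $\beta=2$ Has the Largest Relaxation Exponent among Stationary Systems on the Line with Finite Moments}
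\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{interacting Brownian motions, infinite Dyson Brownian motion, rate of convergence to equilibrium}

\begin{abstract}
We study how fast the semigroup $P_t$ of a translation-invariant reversible system of interacting Brownian motions in $\R$ can converge to equilibrium. If the system is irreducible and its point counts have finite variance, then every smooth local linear statistic $u^*$ with non-zero mean satisfies $\int_1^\infty(\Var(P_tu^*)/t)^{1/3}\diff t=\infty$. Examples show that this test is sharp for regular rates. In particular, some such system and statistic achieve the rate $t^{-2}(\log t)^{-a}$ if and only if $a\le3$. If the counts have all moments, then the variance of some bounded local function is not $O(t^{-2-\varepsilon})$ for any $\varepsilon>0$. The infinite Dyson Brownian motion with $\beta=2$ attains the exponent $2$: its worst-case variance over functions bounded by one in a window of length $\ell\ge1$ is of order $\min\{1,\ell^2/t^2\}$.
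\end{abstract}

\maketitle

\section*{}
A stationary point process $\mu$ in $\R$ is the reversible measure of a particle system given formally by
\begin{equation*}\tag{IBM}
\diff X^i_t=b\Bigl(X^i_t,\sum_{j:j\ne i}\delta_{X^j_t}\Bigr)\diff t+\diff B^i_t,\qquad i\in\mathbb N,
\end{equation*}
where $2b$ is the logarithmic derivative of $\mu$ and the $B^i$ are independent Brownian motions. Its rigorous meaning is provided by the Dirichlet form recalled below. For $\mu=\sine_2$ the drift is $\sum_{j\ne i}(X^i_t-X^j_t)^{-1}$, and (IBM) is the \emph{infinite Dyson Brownian motion with $\beta=2$}; see \cite{Spo87,Osa96,OT16}. This process is irreducible \cite{OO23,Suz23}, as is now known for all $\beta>0$ \cite{AS26}. Suzuki \cite{Suz24} proved that it has no spectral gap, and suggested looking for a gap among point processes with strongly suppressed fluctuations. In the plane, the Ginibre process has since been shown to have one \cite{Suz26}; see also \cite{Cha26} for finitely many particles.

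The theorem of \cite{Suz24} excludes exponential convergence for one system. We ask how far it can be improved: which rates are excluded for \emph{every} stationary system on the line? For diffusive systems with a Poisson reversible measure the variance of local functions decays with exponent $1/2$ (see, e.g., \cite{Gu20}). For $\sine_2$, the explicit two-point function of \cite{Spo87} gives the exponent $2$ for linear statistics. We show, under moment assumptions, that no choice of $\mu$ gives a larger exponent. For linear statistics of irreducible systems we find the exact threshold, which lies three powers of a logarithm beyond the Dyson rate.

\subsection*{List of Notation}
\begin{itemize}
\item $\D=\mathcal C_c^\infty(\R)$, $\hat u(k)=\int e^{-ikx}u(x)\diff x$, and $\T=\R/2\pi\Z$. Functions on $\T$ are also regarded as periodic functions on $\R$;
\item $\U$ is the space of locally finite point measures $\gamma$ on $\R$, and $u^*(\gamma)=\int u\diff\gamma$. A function on $\U$ is \emph{local} if it depends only on the restriction of $\gamma$ to a bounded interval;
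\item $\gamma-a$ is the translate of $\gamma$ by $-a$, and $T_aF(\gamma)=F(\gamma-a)$;
\item $\cyl$ is the space of \emph{cylinder functions} $F=\Phi(u_1^*,\dots,u_n^*)$, where $u_i\in\D$ and $\Phi$ is smooth and bounded together with all its derivatives;
\item for such $F$ and a probability measure $\mu$ on $\U$, writing $\mu(G)=\int G\diff\mu$,
\[
\nabla F(\gamma,x)=\sum_i\partial_i\Phi(u_1^*,\dots,u_n^*)u_i'(x),\quad
\Gamma(F)=\int|\nabla F|^2\diff\gamma,\quad \E(F)=\tfrac12\mu(\Gamma(F));
\]
\item for stationary $\mu$, $\sigma_F$ is the measure on $\T$ with $\Cov(T_nF,F)=\int e^{-in\theta}\diff\sigma_F(\theta)$, $n\in\Z$.
\end{itemize}

A \emph{system} consists of a stationary probability measure $\mu$ on $\U$ with intensity one and $\mu(\gamma([0,1])^2)<\infty$, together with a closed non-negative extension $(\E,\F)$ of $(\E,\cyl)$ in $L^2(\mu)$ which is invariant under every $T_a$. The closure, when it exists, is such an extension. We write $H$ for the associated self-adjoint operator and $P_t=e^{-tH}$. The system is \emph{irreducible} if $\E(F)=0$ only for constant $F$, or equivalently if $\Var(P_tF)\to0$ for all $F\in L^2(\mu)$. It \emph{has all moments} if $\gamma([0,1])\in L^p(\mu)$ for all $p<\infty$. No Gibbs property is assumed.

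\begin{mthm}[fastest decay of the density]\label{t:1}\mbox{}
\begin{enumerate}
\item[(i)] For every irreducible system and every $u\in\D$ with $\int u\diff x\ne0$,
\[
\int_1^\infty\Bigl(\frac{\Var(P_tu^*)}{t}\Bigr)^{1/3}\diff t=\infty .
\]
\item[(ii)] Let $r:[1,\infty)\to(0,\infty)$ be continuous, with $t^2r(t)$ non-increasing and $\inf_t r(2t)/r(t)>0$. If $\int_1^\infty(r(t)/t)^{1/3}\diff t=\infty$, then there is an irreducible system with all moments such that
\[
\Var(P_tu^*)=O(r(t))\qquad\text{for every } u=\psi*\one_{[0,1]},\ \psi\in\D .
\]
\end{enumerate}
\end{mthm}

Thus the rate $t^{-2}(\log t)^{-a}$ is achievable in this sense exactly when $a\le3$. The examples come from a substitute for the spectral gap in which the gap may depend on the momentum. We call a continuous even function $\omega:\T\to[0,\infty)$, $\omega\not\equiv0$, a \emph{dispersion} if $\omega(\theta)$ is non-decreasing and $\omega(\theta)/\theta$ is non-increasing on $(0,\pi]$. Consider the inequality
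\begin{equation}\label{e:D}
\int_\T\omega\diff\sigma_F\le\E(F),\qquad F\in\cyl .
\end{equation}
For constant $\omega$ this is the Poincar\'e inequality.

\begin{mthm}[momentum-dependent gap]\label{t:2}
Let $\omega$ be a dispersion. An irreducible system satisfying \eqref{e:D} exists if and only if $\int_0^\pi\diff\theta/\omega(\theta)=\infty$.
\end{mthm}

For the Dyson model we obtain \eqref{e:D} with the best constant, and the order of relaxation of bounded local functions.

\begin{mthm}[the Dyson model]\label{t:3}
Let $\mu=\sine_2$ and let $(\E,\F)$ be the closure of $(\E,\cyl)$.
\begin{enumerate}
\item[(i)] Inequality \eqref{e:D} holds with $\omega_0(\theta)=\frac12|\theta|(2\pi-|\theta|)$, $|\theta|\le\pi$. Equivalently,
\[
\sum_{n=1}^\infty\frac{\|T_nF-F\|^2_{L^2(\mu)}}{n^2}\le\E(F),\qquad F\in\F .
\]
The constant $1$ on the right-hand side is optimal.
\item[(ii)] Let $\mathcal V(\ell,t)$ be the supremum of $\Var(P_tF)$ over measurable $F:\U\to[-1,1]$ depending only on $\gamma|_{(0,\ell)}$. There is $c>0$ such that, for all $\ell\ge1$ and $t>0$,
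\[
c\min\Bigl\{1,\frac{\ell^2}{t^2}\Bigr\}\le\mathcal V(\ell,t)\le\min\Bigl\{1,\frac{8\ell^2}{\pi^4t^2}\Bigr\}.
\]
\end{enumerate}
\end{mthm}

Define the \emph{relaxation exponent} of a system as the supremum of those $a$ for which $\Var(P_tF)=O(t^{-a})$ for every bounded local $F$.

\begin{cor*}
Every system with all moments has a bounded local function $F$ with $\limsup_{t\to\infty}t^{2+\varepsilon}\Var(P_tF)=\infty$ for all $\varepsilon>0$. The largest relaxation exponent among these systems is $2$, and the infinite Dyson Brownian motion with $\beta=2$ attains it.
\end{cor*}

Several ingredients come from earlier work. Proposition~\ref{p:phase} is a Dirichlet-form version of the theorem of Aizenman, Goldstein and Lebowitz \cite{AGL01} that bounded fluctuations break translation symmetry. Its test function is the twist of Lieb, Schultz and Mattis \cite{LSM61}. The second identity in \eqref{e:sum} is the $f$-sum rule, cf.\ \cite{Fey54}. Our examples are lattices perturbed by Gaussian sequences with stationary increments. Such point processes were studied, without dynamics, by Thomassey, Lachi\`eze-Rey and Shapira \cite{TLS26}, and the ergodicity argument in Lemma~\ref{l:irr} is close to known facts on Gaussian cocycles \cite{LLS01}. The use of free fermions for the Dyson model goes back to \cite{Spo87}, and $\omega_0$ is the hole branch of the spectrum of impenetrable bosons \cite{Lie63}.

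\section{Proof of Theorem \ref{t:1} (i)}

Fix a system. We allow complex-valued functions, and $C,c$ denote positive constants that may change from line to line. Three standard facts will be used.
\begin{itemize}
\item {\bf (Bartlett spectrum)} There is an even tempered measure $S\ge0$ on $\R$ with $\Var(u^*)=\int|\hat u|^2\diff S$ for $u\in\D$; see \cite[\S8.2]{DVJ03}.
\item {\bf (lower semicontinuity)} If $F_j\in\F$, $F_j\to F$ in $L^2(\mu)$ and $\liminf\E(F_j)<\infty$, then $F\in\F$ and $\E(F)\le\liminf\E(F_j)$.
\item {\bf (joint spectrum)} The strongly continuous unitary group $(T_a)$ commutes with $P_t$. Hence, for $u\in\D$ and $G=u^*-\mu(u^*)$, there is a finite measure $\nu=\nu_u$ on $\R\times[0,\infty)$ with $\langle T_aP_tG,G\rangle=\int e^{-iak-t\lambda}\,\nu(\diff k,\diff\lambda)$.
\end{itemize}

\begin{lem}\label{l:dom}
{\rm (a)} For $u,w\in\D$, the function $u^*$ is a limit of cylinder functions in the form norm, and $\E(u^*,w^*)=\frac12\int u'w'\diff x$.

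{\rm (b)} Let $\varphi:\R\to\R$ be smooth, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Then $W_\varphi(\gamma)=\prod_{x\in\gamma}e^{2\pi i\varphi(x)}$ belongs to $\F$, and $\E(W_\varphi)\le2\pi^2\int(\varphi')^2\diff x$.
\end{lem}

\begin{proof}
(a) Approximate $u^*$ by $j\tanh(u^*/j)$, and use dominated convergence and the fact that the intensity is one.

(b) The function $z=e^{2\pi i\varphi}-1$ has compact support. Choose $0\le w\in\D$ with $w\ge1$ on this support, and $\chi\in\D$ supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$. If $w^*(\gamma)\le j$, then at most $j$ points of $\gamma$ lie in the support of $z$. On this set, by Newton's identities, $W_\varphi=\prod_{x\in\gamma}(1+z(x))$ is a fixed polynomial in $z^*,(z^2)^*,\dots,(z^j)^*$, and these variables are bounded. Therefore $F_j=W_\varphi\,\chi(w^*/j)$ is a cylinder function.

For $x\in\gamma$, $\nabla F_j(\gamma,x)$ is the derivative of $F_j$ in the position of that point. Hence $|\nabla F_j|\le2\pi|\varphi'|+\|\chi'\|_\infty|w'|/j$. Since $F_j\to W_\varphi$ in $L^2(\mu)$, lower semicontinuity gives the claim.
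\end{proof}

We compute $\Cov(T_au^*,u^*)$ from $S$, and $\E(T_au^*,u^*)$ from Lemma~\ref{l:dom}(a). Uniqueness of Fourier transforms in $a$ gives two identities between measures in $k$:
\begin{equation}\label{e:sum}
\int_{\lambda\ge0}\nu(\diff k,\diff\lambda)=|\hat u(k)|^2S(\diff k),\qquad
\int_{\lambda\ge0}\lambda\,\nu(\diff k,\diff\lambda)=\frac{k^2|\hat u(k)|^2}{4\pi}\diff k .
\end{equation}
If the system is irreducible, then $\nu$ does not charge $\{\lambda=0\}$. By \eqref{e:sum} its $k$-marginal is then absolutely continuous, and in particular $S(\{0\})=0$.

\begin{prop}\label{p:phase}
Every irreducible system satisfies $\int_{[-1,1]}k^{-2}S(\diff k)=\infty$.
\end{prop}

\begin{proof}
Suppose that the integral is finite. Take an even $\psi\in\D$ with $\int\psi=1$, and put $\varphi_L(x)=\int_{-\infty}^{x/L}\psi$ and $W_L=W_{\varphi_L}$ for $L\ge1$. Since $\hat\psi$ decays rapidly and $S$ is tempered, dominated convergence gives
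\begin{equation}\label{e:small}
\int|\hat\psi(Lk)|^2k^{-2}S(\diff k)\xrightarrow{L\to\infty}0 .
\end{equation}
The function $\varphi_L-\varphi_{L'}\in\D$ is odd, so its linear statistic has mean zero. As $W_L/W_{L'}=\exp(2\pi i(\varphi_L-\varphi_{L'})^*)$, we get
\[
\|W_L-W_{L'}\|_{L^2(\mu)}^2\le4\pi^2\int|\hat\psi(Lk)-\hat\psi(L'k)|^2k^{-2}S(\diff k).
\]
By \eqref{e:small}, $W_L$ converges in $L^2(\mu)$ to some $W$ with $|W|=1$. Lemma~\ref{l:dom}(b) gives $\E(W_L)\le C/L$, so $W\in\F$ and $\E(W)=0$.

Next, $T_{1/2}W_L=W_L\exp(2\pi i\,w_L^*)$ with $w_L=\varphi_L(\cdot-\frac12)-\varphi_L\in\D$. Here $\int w_L=-\frac12$ and $|\hat w_L(k)|\le2|\hat\psi(Lk)|/|k|$. By \eqref{e:small}, $w_L^*\to-\frac12$ in $L^2(\mu)$. Hence $T_{1/2}W=-W$. So $W$ is not constant, which contradicts irreducibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1} (i)]
Let $R(t)=\Var(P_tu^*)=\int e^{-2t\lambda}\diff\nu$. For $j\ge0$ set $\nu_j(\diff k)=\nu(\diff k\times(2^{-j-1},2^{-j}])$. The definition of $R$ and the second identity in \eqref{e:sum} give
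\[
\nu_j(\R)\le e^2R(2^j),\qquad \nu_j(\diff k)\le C2^jk^2\diff k .
\]
Use the second bound on $\{|k|\le\delta\}$ and the first on its complement:
\[
\int k^{-2}\diff\nu_j\le C\inf_{\delta>0}\bigl(2^j\delta+\delta^{-2}R(2^j)\bigr)\le C\bigl(4^jR(2^j)\bigr)^{1/3}.
\]
Since $R$ is non-increasing, for $j\ge1$ the right-hand side is at most $C\int_{2^{j-1}}^{2^j}(R(t)/t)^{1/3}\diff t$. Moreover $\int_{\{\lambda>1\}}k^{-2}\diff\nu\le\frac1{4\pi}\int|\hat u|^2\diff k$ by \eqref{e:sum}, and $\nu$ does not charge $\{\lambda=0\}$. Summing,
\[
\int k^{-2}|\hat u(k)|^2S(\diff k)\le C+C\int_1^\infty\Bigl(\frac{R(t)}t\Bigr)^{1/3}\diff t .
\]
Since $\hat u(0)\ne0$, the left-hand side is infinite by Proposition~\ref{p:phase}.
\end{proof}

\section{Proof of Theorem \ref{t:2} and Theorem \ref{t:1} (ii)}

\begin{proof}[Proof of Theorem \ref{t:2}, necessity]
By Lemma~\ref{l:dom}(a), \eqref{e:D} extends to linear statistics. This gives $\int\omega|\hat u|^2\diff S\le\frac1{4\pi}\int k^2|\hat u|^2\diff k$ for $u\in\D$, and then for all real Schwartz functions $u$. We may thus take for $\hat u$ any even element of $\D$. Both measures are even, so
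\begin{equation}\label{e:S}
\omega(k)S(\diff k)\le\frac{k^2}{4\pi}\diff k .
\end{equation}
Since $S(\{0\})=0$, Proposition~\ref{p:phase} forces $\int_0^\pi\diff\theta/\omega=\infty$.
\end{proof}

For the converse, we use two properties of every dispersion.
\begin{itemize}
\item {\bf (linear lower bound)} $\omega(\theta)\ge\omega(\pi)|\theta|/\pi$ for $|\theta|\le\pi$, and $\omega(\pi)>0$.
\item {\bf (subadditivity)} $\omega(\theta+\theta')\le\omega(\theta)+\omega(\theta')$. Indeed, for $a,b\in(0,\pi]$ and $d=\min\{a+b,\pi\}$ we have $\omega(a\pm b)\le\omega(d)\le(a+b)\omega(d)/d\le\omega(a)+\omega(b)$.
\end{itemize}
Fix a dispersion with $\int_0^\pi\diff\theta/\omega=\infty$, so that $\omega(0)=0$. The example will be a harmonic chain with dispersion $\omega$, with its labels removed. We reach it by adding a mass $m>0$ and letting $m\to0$.

For $m\in[0,1]$ let $g^m=(g^m_n)_{n\in\Z}$ be the stationary Gaussian sequence with mean $1$ and
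\[
\Cov(g^m_n,g^m_0)=\int_\T e^{in\theta}\rho_m(\theta)\frac{\diff\theta}{2\pi},\qquad
\rho_m(\theta)=\frac{|1-e^{i\theta}|^2}{2(\omega(\theta)+m)} .
\]
We have $\rho_m\le\rho_0\le C$. We realise all the sequences $g^m-1$ as moving averages of one i.i.d.\ Gaussian sequence, with transfer functions $\sqrt{\rho_m}$. Then each $g^m$ is ergodic under the shift $(\vartheta g)_n=g_{n+1}$, and $g^m_n\to g^0_n$ in $L^2$ as $m\to0$.

Given $g$, define $x_0=0$, $x_{n+1}-x_n=g_n$ and $\gamma_g=\sum_n\delta_{x_n}$. Note that $\gamma_{\vartheta^ng}=\gamma_g-x_n$. For $g=g^m$ we have $\Ex x_n=n$ and $\Var(x_n)\le C|n|$, whence
\begin{equation}\label{e:tail}
\mathbb P(|x_n|\le|n|/2)\le e^{-c|n|}\qquad\text{uniformly in } m .
\end{equation}
In particular $\gamma_{g^m}\in\U$ almost surely. For bounded measurable $F$ put
\begin{equation}\label{e:mu}
\mu_m(F)=\Ex\int_0^{g^m_0}F(\gamma_{g^m}-y)\diff y .
\end{equation}
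The integral is oriented, so a priori $\mu_m$ is a finite signed measure.

For $m>0$ there is a second description. Let $K$ be the convolution operator on $\ell^2(\Z)$ with symbol $(2(\omega+m))^{-1/2}$. It is symmetric and bounded, with a bounded inverse. Let $\eta=(\eta_n)_{n\in\Z}$ be i.i.d.\ standard Gaussian, let $Y$ be independent of $\eta$ and uniform on $[0,1]$, and put
\[
X_n=n+Y+(K\eta)_n,\qquad \gamma_X=\sum_n\delta_{X_n}.
\]

\begin{lem}\label{l:mu}
Each $\mu_m$ is a stationary probability measure with intensity one and all moments. For $m>0$ it is the law of $\gamma_X$. If $G$ is a continuous function of polynomial growth of finitely many $u_i^*$, $u_i\in\D$, then $\mu_m(G)\to\mu_0(G)$ as $m\to0$.
\end{lem}

\begin{proof}
Replacing $g$ by $\vartheta^jg$ turns the integral in \eqref{e:mu} into $\int_{x_j}^{x_{j+1}}F(\gamma_g-y)\diff y$. Birkhoff's theorem, which also gives $x_n/n\to1$, therefore yields
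\begin{equation}\label{e:birk}
\mu_m(F)=\lim_{n\to\infty}\frac1n\int_0^nF(\gamma_{g^m}-y)\diff y\qquad\text{a.s.}
\end{equation}
Thus $\mu_m$ is a stationary probability measure. For $m>0$, the process $\gamma_X$ is stationary with intensity one. It is a translate of $\gamma_g$, where $g_n=X_{n+1}-X_n$ has the law of $g^m$. So \eqref{e:birk} holds with $\gamma_X$ in place of $\gamma_{g^m}$, and taking expectations identifies its law as $\mu_m$.

By \eqref{e:tail} and Minkowski's inequality, each moment of $Z=\#\{n:|x_n|\le|n|/2\}$ is bounded uniformly in $m$. Since $\gamma_g([-b,b])\le4b+1+Z$, formula \eqref{e:mu} shows that $\sup_m\mu_m(\gamma([-b,b])^p)<\infty$ for all $b,p>0$.

It therefore suffices to prove the convergence for bounded $G$. For fixed $y$ and $u\in\D$, termwise convergence and \eqref{e:tail} give $u^*(\gamma_{g^m}-y)\to u^*(\gamma_{g^0}-y)$ in $L^1$. Hence
\begin{align*}
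|\mu_m(G)-\mu_0(G)|\le{}&\|G\|_\infty\Ex|g_0^m-g_0^0|\\
&+\Ex\int_{|y|\le|g_0^0|}|G(\gamma_{g^m}-y)-G(\gamma_{g^0}-y)|\diff y\longrightarrow0 .
\end{align*}
Taking $G=u^*$ shows that $\mu_0$ also has intensity one.
\end{proof}

For $V\in\D$ and $F\in\cyl$, write $\nabla_VF(\gamma)=\int V(x)\nabla F(\gamma,x)\,\gamma(\diff x)$.

\begin{lem}\label{l:gauss}
The measure $\mu_0$ satisfies \eqref{e:D}. For every $V\in\D$ there is $C_V$ such that
\begin{equation}\label{e:ibp}
|\mu_0(\nabla_VF)|\le C_V\|F\|_{L^2(\mu_0)},\qquad F\in\cyl .
\end{equation}
\end{lem}

\begin{proof}
We prove both statements for $\mu_m$, $m>0$, with $C_V$ independent of $m$. This suffices. Indeed, by Lemma~\ref{l:mu}, $\E(F)$, both sides of \eqref{e:ibp} and all Fourier coefficients of $\sigma_F$ converge as $m\to0$, and $\omega$ is continuous.

Condition on $Y$, and let $D$ and $\delta$ be the Malliavin derivative and divergence with respect to $\eta$; see \cite[\S\S1.2--1.3]{Nua06}. Put
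\[
G=F(\gamma_X),\qquad \partial G=(\nabla F(\gamma_X,X_n))_{n\in\Z},\qquad v=(V(X_n))_{n\in\Z}.
\]
Keep only the particles with $|n|\le N$ and let $N\to\infty$. Dominated convergence shows that $G\in\mathbb D^{1,2}$ with $DG=K\partial G$, and that $v\in\mathbb D^{1,2}(\ell^2(\Z))$ with $D_jv_n=V'(X_n)K_{nj}$.

Let $G=\sum_{q\ge0}I_q(f_q)$ be the chaos expansion, with symmetric $f_q\in\ell^2(\Z^q)$. Let $\pi_q$ be the symmetric measure $q!\,|\hat f_q|^2\diff\theta/(2\pi)^q$ on $\T^q$. The operator $\frac12K^{-2}$ has symbol $\omega+m$. Hence, by subadditivity,
\begin{align*}
\tfrac12\Ex\|\partial G\|^2=\tfrac12\Ex\|K^{-1}DG\|^2
&=\sum_{q\ge1}\int\sum_{i=1}^q(\omega(\theta_i)+m)\diff\pi_q\\
&\ge\sum_{q\ge1}\int\omega(\theta_1+\dots+\theta_q)\diff\pi_q .
\end{align*}
Now $\gamma_X-1$ is obtained from $\gamma_X$ by shifting the sequence $\eta$. So, up to an atom at $0$, the measure $\sigma_F$ is the average over $Y$ of the sum of the images of the $\pi_q$ under $\theta\mapsto\theta_1+\dots+\theta_q$. Since $\omega(0)=0$, averaging the last display over $Y$ gives \eqref{e:D}.

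Next let $h=K^{-1}v$. Then $\nabla_VF(\gamma_X)=\langle DG,h\rangle$, which has expectation $\Ex[G\,\delta(h)]$. The matrix $(D_jh_i)_{i,j}$ equals $K^{-1}\operatorname{diag}(V'(X_n))K$, and the trace of its square is $\sum_nV'(X_n)^2$. The isometry formula for $\delta$ therefore gives
\begin{align*}
\Ex\,\delta(h)^2&=\Ex\|h\|^2+\Ex\sum_{i,j}D_jh_i\,D_ih_j\\
&\le\Ex\sum_n\Bigl(2(\omega(\pi)+1)V(X_n)^2+V'(X_n)^2\Bigr).
\end{align*}
The average over $Y$ of the right-hand side is $C_V^2:=\int(2(\omega(\pi)+1)V^2+(V')^2)\diff x$. The Cauchy--Schwarz inequality gives \eqref{e:ibp}.
\end{proof}

The next lemma completes the proof of Theorem~\ref{t:2}.

\begin{lem}\label{l:irr}
For $\mu=\mu_0$, the form $(\E,\cyl)$ is closable. Its closure is an irreducible system, and \eqref{e:D} holds for all $F\in\F$.
\end{lem}

\begin{proof}
Let $M(\diff\gamma,\diff x)=\gamma(\diff x)\mu(\diff\gamma)$, so that $\E(F)=\frac12\|\nabla F\|_{L^2(M)}^2$. For $G\in\cyl$ and $V\in\D$, \eqref{e:ibp} gives
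\[
|\langle\nabla F,G\otimes V\rangle_{L^2(M)}|=|\mu(\nabla_V(FG))-\mu(F\nabla_VG)|\le C_{G,V}\|F\|_{L^2(\mu)} .
\]
The functions $G\otimes V$ are total in $L^2(M)$. Hence $\nabla$ is well defined on $\mu$-classes and closable. Inequality \eqref{e:D} extends to the closure because $\omega$ is bounded, and to complex $F$ because $\omega$ is even.

If $\E(F)=0$, then $\sigma_F$ is concentrated at $0$, that is, $T_1F=F$. It remains to show that $T_1$ is ergodic. Let $F$ be bounded and measurable with $T_1F=F$ $\mu$-a.e. For $j\in\Z$ define
\[
F_j(\gamma)=\lim_{b\to\infty}\frac1b\int_0^be^{-2\pi ijy}F(\gamma-y)\diff y
\]
where the limit exists, and $F_j(\gamma)=0$ elsewhere. Then $F_j(\gamma-a)=e^{2\pi ija}F_j(\gamma)$ for \emph{all} $\gamma$ and $a$. With $g=g^0$, the function $w_j(g)=F_j(\gamma_g)$ thus satisfies
\begin{equation}\label{e:cob}
w_j(\vartheta^ng)=e^{2\pi ijx_n}w_j(g).
\end{equation}
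By the ergodicity of $g$, the function $w_0$ is a.s.\ equal to a constant $c_0$.

Let $j\ne0$. The Riemann--Lebesgue lemma on $\{\varepsilon<|\theta|\le\pi\}$, followed by $\varepsilon\to0$, gives
\[
\liminf_{n\to\infty}\Var(x_n)=\liminf_{n\to\infty}\int_\T\frac{1-\cos n\theta}{2\pi\,\omega(\theta)}\diff\theta\ge\int_\T\frac{\diff\theta}{2\pi\,\omega(\theta)}=\infty .
\]
Suppose that $\chi,\chi'$ are of the form $\exp(i\sum_la_lg_l)$, with finitely many non-zero real $a_l$. Then
\[
\Ex\bigl[\chi(\vartheta^ng)\chi'(g)e^{2\pi ijx_n}\bigr]\xrightarrow{n\to\infty}0,
\]
since the left-hand side is $\Ex e^{i\zeta_n}$ for a Gaussian variable $\zeta_n$ whose variance diverges. Such exponentials are total in $L^2$, so the convergence holds for all $\chi,\chi'\in L^2$. For $\chi=\overline{w_j}$ and $\chi'=w_j$, the left-hand side equals $\Ex|w_j|^2$ by \eqref{e:cob}. Hence $w_j=0$ a.s.

Now \eqref{e:mu} gives $\mu(|F_j|)=\Ex[g_0|w_j|]=0$ for $j\ne0$, and likewise $\mu(|F_0-c_0|)=0$. For $\mu$-a.e.\ $\gamma$, the function $y\mapsto F(\gamma-y)$ is a.e.\ $1$-periodic with Fourier coefficients $F_j(\gamma)$, so it equals $c_0$ a.e. By stationarity, $F=c_0$ $\mu$-a.e.
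\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1} (ii)]
We may assume $r(1)=1$. Put $\kappa(\lambda)=(\lambda\,r(1/\lambda))^{1/3}$ for $0<\lambda\le1$, and $\kappa(0)=0$. As $t^2r(t)$ is non-increasing, $\kappa(\lambda)/\lambda$ is non-decreasing. So $\kappa$ is an increasing homeomorphism of $[0,1]$, and $\omega(\theta)=\kappa^{-1}(|\theta|/\pi)$, $|\theta|\le\pi$, is a dispersion. By Fubini's theorem,
\[
\int_0^\pi\frac{\diff\theta}{\omega(\theta)}\ge\pi\int_0^1\frac{\kappa(\lambda)}{\lambda^2}\diff\lambda=\pi\int_1^\infty\Bigl(\frac{r(t)}t\Bigr)^{1/3}\diff t=\infty .
\]
Take the system of Lemma~\ref{l:irr} for this $\omega$, and let $u=\psi*\one_{[0,1]}$.

Apply \eqref{e:D} to the joint spectral projection of $u^*-\mu(u^*)$ onto $B=\{(k,\lambda):\lambda<\omega(k)\}$. This gives $\int_B\omega(k)\diff\nu\le\int_B\lambda\diff\nu$, so $\nu(B)=0$. The $k$-marginal of $\nu$ is absolutely continuous, so $\lambda\ge\omega(k)>0$ holds $\nu$-a.e. By \eqref{e:sum},
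\begin{align*}
\Var(P_tu^*)\le\int\frac{e^{-2t\omega(k)}}{\omega(k)}\lambda\diff\nu
&=\frac1{4\pi}\int_\R\frac{e^{-2t\omega(k)}}{\omega(k)}|1-e^{ik}|^2|\hat\psi(k)|^2\diff k\\
&\le C\int_0^\pi\frac{\theta^2e^{-2t\omega(\theta)}}{\omega(\theta)}\diff\theta ,
\end{align*}
where we used that $\sum_{l\in\Z}|\hat\psi(\theta+2\pi l)|^2$ is bounded. On $\{2^{-j-1}<\omega\le2^{-j}\}$ we have $\theta\le\pi\kappa(2^{-j})$, and $2^j\kappa(2^{-j})^3=r(2^j)$. Hence
\[
\Var(P_tu^*)\le C\sum_{j\ge0}r(2^j)e^{-t/2^j}.
\]
Let $t\ge1$. For $2^j\ge t$ we have $r(2^j)\le(t/2^j)^2r(t)$. For $2^j<t$ the doubling assumption gives $r(2^j)\le C(t/2^j)^{C}r(t)$. The sum is therefore $O(r(t))$.
\end{proof}

\section{Proof of Theorem \ref{t:3} and the Corollary}

Let $\mu=\sine_2$. We rely on the following known facts.
\begin{itemize}
\item {\bf (static properties)} The measure $\mu$ has all moments, and its Bartlett spectrum is $S(\diff k)=\min\{1,|k|/2\pi\}\diff k/2\pi$.
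\item {\bf (extended sine kernel)} By \cite[Thm.~3.1]{OT14} and \cite[Thm.~2.2(ii)]{OT16}, rescaled to intensity one, $(\E,\cyl)$ is closable. Its closure is the Dirichlet form of the stationary process $(\mathsf X_t)$ which is determinantal in space-time, with kernel
\[
\mathbb K(s,x;s',y)=\int_\R\bigl(\one_{\{|k|<\pi\}}-\one_{\{s>s'\}}\bigr)e^{k^2(s'-s)/2+ik(x-y)}\frac{\diff k}{2\pi}.
\]
\end{itemize}

We approximate by $N$ particles on the circle $\R/N\Z$, with $N$ odd. For $k\in\Lambda=\frac{2\pi}N\Z$ let $e_k(x)=N^{-1/2}e^{ikx}$. For $A\subset\Lambda$ with $|A|=N$, let $\Psi_A$ be the normalised Slater determinant of $(e_k)_{k\in A}$. These functions form an orthonormal basis of the antisymmetric $L^2$ functions of $N$ variables, and they diagonalise $-\frac12\Delta$.

The ground state $\Psi_0$ corresponds to $A_0=\Lambda\cap(-\pi,\pi)$. It is invariant under rotations of the circle, and we choose its phase so that it is real. The excitation energy and the momentum of $\Psi_A$ are
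\[
E_A=\frac12\sum_{k\in A}k^2-\frac12\sum_{k\in A_0}k^2=\frac12\sum_{k\in A\triangle A_0}|k^2-\pi^2|,\qquad \theta_A=\sum_{k\in A}k .
\]
Let $\mu_N$ now denote the point process with density $\Psi_0^2$. We identify the circle with $[-N/2,N/2)$. For large $N$, a cylinder function $F$ is then a smooth symmetric function of $N$ points on the circle. We put $c_A=\langle F\Psi_0,\Psi_A\rangle$.

Let $p_t$ be the heat kernel of the circle. Then $\sum_Ae^{-tE_A}|c_A|^2$ is the integral of $F(\mathbf x)\overline{F(\mathbf y)}$ against the normalised density proportional to
\[
\Psi_0(\mathbf x)\det[p_t(x_i-y_j)]_{i,j}\Psi_0(\mathbf y).
\]
This density is non-negative for odd $N$ \cite{KM59}. By the Eynard--Mehta theorem \cite{EM98}, it defines a determinantal process at the two times $0,t$, whose kernel is $\mathbb K$ with $\int\diff k/2\pi$ replaced by $N^{-1}\sum_{k\in\Lambda}$. These Riemann sums converge locally uniformly, so the processes converge in law to $(\mathsf X_0,\mathsf X_t)$. In particular $\mu_N\to\mu$ weakly. For real or complex cylinder functions $F$ we obtain
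\begin{equation}\label{e:lim}
\Var(P_tF)=\lim_{N\to\infty}\sum_{A\ne A_0}e^{-2tE_A}|c_A|^2 .
\end{equation}
The $\mu_N$-second moments of the counts in a bounded interval are bounded, so also $\frac12\mu_N(\Gamma(F))\to\E(F)$.

\begin{proof}[Proof of Theorem \ref{t:3} (i)]
List $A$ in decreasing order as $k_i=\frac\pi N(N+1-2i)+\frac{2\pi}Nn_i$, with integers $n_1\ge\dots\ge n_N$. Put $d_j=n_j-n_{j+1}\ge0$. Summation by parts gives $\theta_A\equiv\sum_{j<N}d_j\frac{2\pi j}N$ modulo $2\pi$. Dropping the terms $n_i^2$ from $E_A$, summing by parts again and using subadditivity,
\begin{align*}
E_A\ge\frac{2\pi^2}{N^2}\sum_{i=1}^N(N+1-2i)n_i&=\frac{2\pi^2}{N^2}\sum_{j<N}d_j\,j(N-j)\\
&=\sum_{j<N}d_j\,\omega_0\Bigl(\frac{2\pi j}N\Bigr)\ge\omega_0(\theta_A).
\end{align*}
The Fourier series of $\omega_0$ reads $\omega_0(\theta)=\sum_{n\ge1}n^{-2}|1-e^{in\theta}|^2$, which also shows that the two forms of the statement agree. With $T_n$ acting by rotation,
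\[
\sum_{n\ge1}\frac{\|T_nF-F\|_{L^2(\mu_N)}^2}{n^2}=\sum_A\omega_0(\theta_A)|c_A|^2\le\sum_AE_A|c_A|^2=\tfrac12\mu_N(\Gamma(F)).
\]
The last equality is an integration by parts, using that $\Psi_0$ is a real eigenfunction of $\Delta$. Letting $N\to\infty$ proves the inequality on $\cyl$, and hence on $\F$.

For optimality take $F=u(\cdot/L)^*$ with $0\ne u\in\D$. The ratio of the left-hand side to the right-hand side is
\[
\frac{2\int\omega_0(k)\min\{1,|k|/2\pi\}|\hat u(Lk)|^2\diff k}{\int k^2|\hat u(Lk)|^2\diff k}.
\]
It tends to $1$ as $L\to\infty$, because $\omega_0(k)\le\pi|k|$ and $\omega_0(k)\sim\pi|k|$ at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3} (ii)]
We work in the fermionic Fock space over $L^2(\R/N\Z)$. The creation and annihilation operators $a^\dagger(f)$ and $a(f)$ have norm $\|f\|_2$, and a function $F$ of the configuration acts by multiplication in each sector. For $p\in\Lambda\setminus A_0$ and $h\in A_0$ we have $a(e_p)\Psi_0=a^\dagger(e_h)\Psi_0=0$, and
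\begin{equation}\label{e:ph}
\sum_{A:\,p\in A,\ h\notin A}|c_A|^2=\|a^\dagger(e_h)a(e_p)F\Psi_0\|^2 .
\end{equation}

\emph{Upper bound.} Let $I=(0,\ell)$. By $L^2$ approximation, we may assume that $F$ is a cylinder function with $|F|\le1$ whose test functions are supported in $I$. Then $F$ commutes with $a(f)$ and $a^\dagger(f)$ whenever $f$ vanishes on $I$. Hence
\[
B:=[a(e_p),F]=[a(\one_Ie_p),F],\qquad\|B\|\le2\sqrt{\ell/N}.
\]
The operator $a^\dagger(\one_{I^c}e_h)$ commutes with $F$ and anticommutes with $a(\one_Ie_p)$, so it anticommutes with $B$. Writing $\{\cdot,\cdot\}$ for the anticommutator, we get
\[
a^\dagger(e_h)a(e_p)F\Psi_0=\{a^\dagger(e_h),B\}\Psi_0=\{a^\dagger(\one_Ie_h),B\}\Psi_0 .
\]
Thus \eqref{e:ph} is at most $16\ell^2/N^2$.

Every $A\ne A_0$ contains some $p\notin A_0$ and omits some $h\in A_0$, and then $2E_A\ge p^2-h^2$. Summing over $p$ and $h$ in \eqref{e:lim},
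\begin{align*}
\Var(P_tF)&\le16\ell^2\int_\pi^\infty e^{-t(p^2-\pi^2)}\frac{\diff p}\pi\int_0^\pi e^{-t(\pi^2-h^2)}\frac{\diff h}\pi\\
&\le16\ell^2\cdot\frac1{2\pi^2t}\cdot\frac1{\pi^2t}=\frac{8\ell^2}{\pi^4t^2}.
\end{align*}
The bound $\Var(P_tF)\le1$ is trivial.

\emph{Lower bound.} Fix a non-zero $u_0\in\D$ supported in $(0,1)$ with $0\le u_0\le1$. Let $u=u_0(\cdot/\ell)$, $F=e^{i\varepsilon u^*}$ and $z=e^{-i\varepsilon u}-1$. The operator $F$ is the second quantisation of multiplication by $e^{i\varepsilon u}$. So $a(f)F=Fa(f+zf)$, and the same holds for $a^\dagger$. It follows that
\[
a^\dagger(e_h)a(e_p)F\Psi_0=F\Bigl(\frac1N\int\overline{z(x)}e^{-i(p-h)x}\diff x+a^\dagger(ze_h)a(ze_p)\Bigr)\Psi_0 .
\]
Take the inner product with $\Psi_0$, and use $|z|\le\varepsilon u$ and $|\bar z-i\varepsilon u|\le\varepsilon^2u^2/2$. For $A=(A_0\cup\{p\})\setminus\{h\}$ we obtain
\[
N|c_A|\ge\varepsilon\,|\mu_N(F)|\,|\hat u(p-h)|-2\varepsilon^2\ell .
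\]
Now $\Var(u^*)\le\frac1{4\pi^2}\int|k||\hat u_0|^2\diff k$ for every $\ell$, so $\lim_N|\mu_N(F)|=|\mu(F)|\ge1-C\varepsilon^2$. Also $|\hat u(q)|\ge\ell\cos(1)\int u_0$ for $|q|\le1/\ell$. We can thus fix $\varepsilon>0$, independently of $\ell$, such that $|c_A|\ge c\ell/N$ whenever $|p-h|\le1/\ell$ and $N$ is large.

Let $\delta=1/(2\max\{\ell,t\})\le\frac12$, and keep in \eqref{e:lim} only these sets $A$ with $\pi-\delta<h<\pi<p<\pi+\delta$. Their number is asymptotic to $(N\delta/2\pi)^2$, and each has $2tE_A=t(p^2-h^2)\le7$. Hence $\Var(P_tF)\ge c\ell^2\delta^2$. The real or the imaginary part of $F$ carries at least half of this variance.
\end{proof}

\begin{proof}[Proof of the Corollary]
Consider any system with all moments. Bounded local functions are dense in $L^2(\mu)$. So if the system is not irreducible, $\Var(P_tF)$ has a positive limit for one of them.

Assume that it is irreducible. Let $\mathcal B\subset L^\infty(\mu)$ be the closed subspace of functions of $\gamma|_{(0,1)}$. Suppose that, for some $\varepsilon>0$,
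\begin{equation}\label{e:ub}
\Var(P_tF)\le C\|F\|_\infty^2\,t^{-2-\varepsilon},\qquad F\in\mathcal B,\ t\ge1 .
\end{equation}
Take a non-zero $0\le u\in\D$ supported in $(0,1)$, and write $u^*=\min\{u^*,t^{\varepsilon/4}\}+(u^*-t^{\varepsilon/4})_+$. Apply \eqref{e:ub} to the first term. The $L^2$ norm of the second decays faster than any power of $t$, since $u^*$ has all moments. So $\Var(P_tu^*)=O(t^{-2-\varepsilon/2})$, contradicting Theorem~\ref{t:1}(i).

Thus \eqref{e:ub} fails for every $\varepsilon>0$. By the Banach--Steinhaus theorem, the set of $F\in\mathcal B$ with $\sup_{t\ge1}t^{2+\varepsilon}\Var(P_tF)=\infty$ is residual. Intersecting these sets over $\varepsilon=1/n$ gives the required $F$. The last assertion now follows from Theorem~\ref{t:3}(ii) and translation invariance.
\end{proof}

\section{Concluding remark}

\begin{rem}[hyperuniformity \& speed of relaxation]
The concluding remark of \cite{Suz24} points to hyperuniformity as a possible source of fast convergence. The proofs above show what it can achieve for stationary systems on the line. The dispersion $\omega(\theta)=|\theta|\log(e\pi/|\theta|)$ is allowed by Theorem~\ref{t:2}. By \eqref{e:S}, the resulting process has structure factor $O(|k|/\log(1/|k|))$ at the origin, so it is more hyperuniform than $\sine_2$. On the other hand, a structure factor $O(|k|/\log^{1+\varepsilon}(1/|k|))$ already destroys irreducibility, by Proposition~\ref{p:phase}.

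The logarithmic gain in Theorem~\ref{t:1}(ii) is proved only for the smoothed counts $(\psi*\one_{[0,1]})^*$, whose test functions have Fourier transforms vanishing on $2\pi\Z\setminus\{0\}$. For the class of all bounded local functions we have determined the optimal exponent, but not a possible lower-order correction. We do not know whether some system has $\Var(P_tF)=o(t^{-2})$ for every bounded local $F$.
\end{rem}

\end{document}
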